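# Nearly Parametric Recovery of the Level in Truncated Regression with Light-Tailed Infinitely Divisible Errors

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, infinite divisibility, minimax rate, extrapolation

## Abstract

Without restrictions on the error distribution, a truncated sample does not identify the level of a bounded regression function or the share of the population that is missing. The usual remedy is a parametric error model. We show that a non-parametric class does almost as well. Suppose that the error is infinitely divisible, that its normal component and upward jumps together carry a variance bounded away from zero, and that its jumps are bounded or have tails of order $\exp(-c|s|^p)$ with $p>2$. Then the population mean and the missing share can be estimated from one truncated sample at the minimax rate $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. The estimator of the mean solves a convex program. As a consequence, a Hölder regression function on a cube, with regressor density bounded above and below, can be estimated at the untruncated optimal rate, level included. The exponent 2 is critical for downward jumps: if their tail exponent is $p\le2$, the minimax rate for the mean is $\exp\{-\Theta((\log n)^{p/2})\}$.

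## 1 Introduction

Let a population obey

$$y=g(\mathbf x)+\epsilon,\qquad \mathbb E\epsilon=0, \tag{1.1}$$

where $g$ is an unknown bounded function and $\epsilon$ is independent of $\mathbf x$. A unit enters the sample only if $y>0$. Errors below $-\sup g$ are never seen. Moving their probability around changes $\mathbb E\epsilon$, and so, after recentering, adds a constant to $g$ without changing the data. Yet this constant is needed for almost any statement about the whole population, such as mean demand among all potential consumers.

Levy (1999) proposed to estimate $g$ non-parametrically, level included, by placing the error in a parametric family. Lewbel and Linton (2002) and Chen (2010) removed that family. Their methods recover $g$ up to a constant, and tying the constant to $\mathbb E\epsilon=0$ requires regressor values at which truncation disappears. Powell (1986) obtains a level from symmetry and unimodality when the center of the distribution is visible. The algorithms of Daskalakis et al. (2019) and Kouridakis et al. (2026) assume normal errors, while Daskalakis et al. (2021) extrapolate densities on a bounded domain whose logarithms are very smooth.

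We start from the classical reason for assuming normality, which is that the error is a sum of many independent, individually negligible shocks. Without Lindeberg's condition this argument leads to the infinitely divisible laws, and uniformly bounded shocks lead to those with bounded jumps (Gnedenko and Kolmogorov, 1954). These form an infinite-dimensional class whose members may be skewed, multimodal or discrete.

Uniqueness theorems for such laws are known. Answering a question of Kolmogorov, Rossberg (1974) showed that an infinitely divisible distribution function that is normal on a half-line is normal. Ibragimov (1977) extended this to laws whose visible tail is unbounded and has all exponential moments; see also Ostrovskii (1985). These results concern exact knowledge of the distribution function, and we know of no corresponding rate of estimation.

Since the problem is one of extrapolation, logarithmic rates might be expected. We prove instead that, when the jumps have light tails, the cost relative to a parametric model is only $n^{o(1)}$, and we find the exact order of the $o(1)$. For non-parametric regression there is no cost in rate at all.

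Section 2 gives the assumptions, the estimator and the inequality on which everything rests. Section 3 derives the rates, section 4 proves matching lower bounds, and section 5 concludes.

## 2 A Convex Estimator

We use Kolmogorov's representation of an infinitely divisible law with finite variance.

**A1:** For a finite measure $K$ and all imaginary $z$,

$$\log\mathbb Ee^{z\epsilon}=\int\frac{e^{zs}-1-zs}{s^2}\,K(ds). \tag{2.1}$$

Here $K(ds)$ is the variance contributed by jumps of size $s$, and $K(\{0\})$ is the variance of the normal component, which may be zero.

**A2:** For constants $0<v<V$, $b>0$, $q\in(2,\infty]$ and $p\in(0,\infty]$,

$$K([0,\infty))\ge v,\qquad \int\Lambda\,dK\le V,\qquad \Lambda(s)=\begin{cases}\exp\{(s/b)^q\},&s\ge0,\\ \exp\{(|s|/b)^p\},&s<0.\end{cases}$$

An infinite exponent means that, on the corresponding side, $\Lambda=1$ for $|s|\le b$ and $\Lambda=\infty$ beyond.

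The constants in the assumptions are treated as known. The letters $c,C$ denote positive numbers that depend only on them, and $n$ is taken large. Under A2, formula (2.1) extends to $z=\lambda\ge0$, and

$$e^{v\lambda^2/2}\le\mathbb Ee^{\lambda\epsilon}\le C(\lambda),\qquad \mathbb P(\epsilon>t)\ge c(t)>0. \tag{2.2}$$

The last bound follows from the first two and the Paley–Zygmund inequality with $\lambda$ large.

We begin without regressors. Let $Y=\theta+\epsilon$ with $|\theta|\le B$. Let $Z$ be independent of $Y$, with mean zero, variance $\tau^2$ and $|Z|\le B$. We observe $n$ independent draws of $Y+Z$ given $Y+Z>0$, with empirical measure $P_n$. The targets are $\theta$ and $\pi=\mathbb P(Y+Z>0)$. The case $Z=0$ is the ordinary truncated sample. Later $Z$ will be the error of a first-stage fit.

Write $\nu h=\int h\,d\nu$, and define

$$A_{\theta,K}h(y)=\theta h(y)+\int\frac{h(y+s)-h(y)}{s}\,K(ds),$$

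where the quotient is $h'(y)$ at $s=0$. Every Schwartz function $h$ satisfies

$$\mathbb E\,Yh(Y)=\mathbb E\,A_{\theta,K}h(Y). \tag{2.3}$$

For $h(y)=e^{ity}$ this follows by differentiating (2.1), and Fourier inversion gives the general case. It is the Stein identity for infinitely divisible laws (Arras and Houdré, 2019). Plackett (1953) used its Poisson case for truncated samples, and Neumann and Reiß (2009) estimate $K$ by minimum distance from complete samples.

Fix a $C^\infty$ probability density $f$ supported in $[0,1]$, and put

$$U_t(y;\theta,K)=yf(y-t)-(A_{\theta,K}f)(y-t).$$

If $K$ has no mass above $R$ and $t\ge R$, then $U_t$ vanishes for $y\le0$. The equations $\mathbb EU_t(Y;\theta,K)=0$ therefore survive truncation. They do not involve $\pi$, and they are linear in $(\theta,K)$.

**Algorithm for the Level**

- *Step 1:* Set $R=\max(1,b)(2\log n)^{1/q}$.
- *Step 2:* Let $\mathcal K$ be the convex set of pairs $(\theta',K')$ with $|\theta'|\le B+1$, $K'((R,\infty))=0$ and $\int\Lambda\,dK'\le V$.
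- *Step 3:* Choose $(\hat\theta,\hat K)\in\mathcal K$ to minimize, to within $1/n$, the convex criterion $\int_R^\infty t\,|P_nU_t(\cdot\,;\theta',K')|\,dt$.

The difficulty is to show that nearly solving these equations forces $\hat\theta$ to be near $\theta$. The following inequality does this. It says that convolution with the law of $Y$ cannot keep a localized function of non-zero integral hidden below the threshold.

**Theorem 1** *Let $Y=\theta+\epsilon$ satisfy **A1**, with $|\theta|\le B$, $K(\mathbb R)\le V$, $K([0,\infty))\ge v$ and $K((R,\infty))=0$ for some $R\ge1$. There is a constant $C=C(B,v,V)$ such that, for every real integrable $w$ vanishing on $(R,\infty)$, every integer $k\ge1$ and every $S\ge\max(R,\sqrt k)$,*

$$\Big|\int w\Big|\le e^{CS^2}\int_R^\infty t\,|\mathbb Ew(t-Y)|\,dt+\Big(\frac CS\Big)^k\int|t|^k|w(t)|\,dt. \tag{2.4}$$

The appendix contains the proof. No smoothness of the law of $Y$ is required.

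To estimate $\pi$ we use the seminorm

$$\|\nu\|=\int_0^\infty(1+t)^2\Big|\int(y-t)_+\,\nu(dy)\Big|\,dt,$$

which depends only on the restriction of $\nu$ to $(0,\infty)$. By (2.2) there is a known $\alpha>0$ with $\pi\ge2\alpha$. Let $(\hat\pi,\tilde\mu)$ minimize $\|P_n-\tilde\mu/\hat\pi\|$ to within $1/n$. Here $\hat\pi$ ranges over $[\alpha,1]$, and $\tilde\mu$ ranges over the laws with parameters $(\tilde\theta,\tilde K)\in\mathcal K$ and $\tilde K([0,\infty))\ge v/2$.

## 3 Rates of Convergence

Put $L_n=\log n/\log\log n$.

**Theorem 2** *Given **A1–A2**:*

*(i) If $p>2$, then $\mathbb E|\hat\theta-\theta|+\mathbb E|\hat\pi-\pi|\le(n^{-1/2}+\tau^2)\,e^{CL_n}$.*

*(ii) If $p\le2$ and $Z=0$, then $\mathbb E|\hat\theta-\theta|\le\exp\{-c(\log n)^{p/2}\}$.*

*proof:* Jumps above $R$ have total intensity at most $Vn^{-2}$. Deleting them changes $\theta$ and $\pi$ by $O(n^{-2})$, and changes the law of the whole truncated sample by $O(1/n)$ in total variation. The losses are bounded. We may therefore assume that $(\theta,K)\in\mathcal K$, $K([0,\infty))\ge v/2$ and $\pi\ge\alpha$.

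Let $\mu$ be the law of $Y$ and $\delta_n=\|\pi P_n-\mu\|$. We claim that

$$\mathbb E\delta_n\le C(n^{-1/2}+\tau^2). \tag{3.1}$$

By (2.2), the sample mean of $(y-t)_+$ has standard deviation at most $Ce^{-t}n^{-1/2}$, which gives the first term. The bias $\mathbb E(Y+Z-t)_+-\mathbb E(Y-t)_+$ is non-negative by Jensen's inequality. Its weighted integral is thus $\mathbb E\Phi(Y+Z)-\mathbb E\Phi(Y)$, where $\Phi''(y)=(1+y)^21(y>0)$. This is $O(\tau^2)$ by Taylor's formula.

A $C^2$ function $h$ vanishing on $(-\infty,0]$ equals $\int_0^\infty h''(t)(y-t)_+\,dt$. Hence

$$|\nu h|\le\|\nu\|\,\sup_{y>0}\frac{|h''(y)|}{(1+y)^2}. \tag{3.2}$$

For parameters in $\mathcal K$ and $y>0$, we have $U_t(y)=0$ unless $t\le y+R$, and $\int|U_t''(y)|\,dt\le C(1+y)$. Applying (3.2) to $h=\int_R^\infty t\,\mathrm{sign}(\nu U_t)\,U_t\,dt$ gives, uniformly over $\mathcal K$,

$$\int_R^\infty t\,|\nu U_t|\,dt\le CR\|\nu\|. \tag{3.3}$$

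Now define

$$w(u)=(A_{\theta,K}f-A_{\hat\theta,\hat K}f)(-u). \tag{3.4}$$

This function vanishes on $(R,\infty)$, and $\int w=\theta-\hat\theta$. By (2.3), $\mu U_t(\cdot\,;\theta,K)=0$ and $\mu U_t(\cdot\,;\hat\theta,\hat K)=\mathbb Ew(t-Y)$. Comparing the criterion at the estimate with the criterion at the truth, and using (3.3) twice, we obtain

$$\int_R^\infty t\,|\mathbb Ew(t-Y)|\,dt\le CR\delta_n+1/n.$$

The difference quotient of $f$ with step $s$ has $L^1$ norm at most $\int|f'|$ and is supported within $1+|s|$ of the origin. By A2,

$$\int|u|^k|w(u)|\,du\le C+C\int(1+|s|)^k(K+\hat K)(ds)\le\{C(R+k^{1/p})\}^k.$$

Theorem 1 and (3.1) now give, for $S\ge\max(R,\sqrt k)$,

$$\mathbb E|\hat\theta-\theta|\le e^{CS^2}(n^{-1/2}+\tau^2)+\Big\{\frac{C(R+k^{1/p})}{S}\Big\}^k. \tag{3.5}$$

If $p>2$, take $k=\lceil C'L_n\rceil$ and $S=\sqrt k$. Because $p,q>2$, the quantity in braces is at most $(\log n)^{-c}$, with $c$ independent of $C'\ge1$. For $C'$ large the last term is at most $1/n$. This proves (i) for $\hat\theta$. The bound for $\hat\pi$ is proved in section A.2.

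If $p\le2$, take $S=c_1\sqrt{\log n}$ with $e^{CS^2}\le n^{1/4}$. Take $k=\lfloor c_2(\log n)^{p/2}\rfloor$ with $c_2$ so small that $k\le S^2$ and the quantity in braces is at most $1/e$. Then (3.5) is at most $n^{-1/4}+e^{-k}$. □

We return to (1.1), with $n$ independent observations of $(y,\mathbf x)$ given $y>0$.

**A3:** In the population, $\mathbf x$ is independent of $\epsilon$ and has a density on $[0,1]^d$ lying between two positive constants. The function $g$ belongs to a fixed Hölder ball of smoothness $\beta>0$, and $|g|\le B$.

Let $\rho_n=n^{-\beta/(2\beta+d)}$. We first estimate $g$ up to a constant, using Levy's observation that a truncated regression can be a monotone transform of $g$. Estimation up to a constant is not new, but we need a version that does not assume an error density.

There is a smooth function $\omega:\mathbb R\to[0,1]$, with compact support in $(0,\infty)$, such that for every law in A1–A2 and all $|u|\le5B$,

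$$\mathbb E\omega(u+\epsilon)\ge c,\qquad m'(u)\ge\tfrac12,\qquad\text{where } m(u)=\frac{\mathbb E(u+\epsilon)\omega(u+\epsilon)}{\mathbb E\omega(u+\epsilon)}. \tag{3.6}$$

To see this, first try $e^{\lambda y}\chi(y)$, where $\chi$ rises smoothly from 0 to 1 on $[1,2]$. Divide the numerator and denominator of $m$ by $\mathbb Ee^{\lambda(u+\epsilon)}$. By (2.2) they become $u+\kappa_\lambda+O(e^{-v\lambda^2/3})$ and $1+O(e^{-v\lambda^2/3})$ in $C^1[-5B,5B]$, where

$$0\le\kappa_\lambda=\int\frac{e^{\lambda s}-1}{s}\,K(ds)\le e^{o(\lambda^2)}$$

uniformly, since $q>2$. Thus $m'\to1$ uniformly as $\lambda\to\infty$. Fix a large $\lambda$, cut the function off smoothly far to the right, and rescale. The cutoff has a uniformly small effect because $\mathbb Ee^{2\lambda\epsilon}\le C$. This proves (3.6). Each derivative of $m$ is then uniformly bounded on $[-5B,5B]$.

**Algorithm for the Regression Function**

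- *Step 1:* Split the sample in half. For $t\in[0,4B]$, retain observation $i$ of the first half if an independent uniform variable attached to it is below $\omega(y_i-t)$. Regress $y_i-t$ on $\mathbf x_i$ by local polynomials, obtaining $\hat m_t$.
- *Step 2:* Fix a point $\mathbf x_0$. Let $\hat t(\mathbf x)$ be the Lebesgue measure of $\{t\in[0,4B]:\hat m_t(\mathbf x_0)>\hat m_{2B}(\mathbf x)\}$.
- *Step 3:* From the second half, keep the positive values of $y_i+\hat t(\mathbf x_i)-4B$. Apply the estimators of section 2 to them, with $6B$ in place of $B$.
- *Step 4:* Set $\hat g(\mathbf x)=\hat\theta+4B-\hat t(\mathbf x)$. Let $\hat\Pi$ be $\hat\pi$ divided by the fraction kept in Step 3, capped at 1.

**Theorem 3** *Given **A1–A3** with $p>2$,*

$$\sup_{\mathbf x}\mathbb E|\hat g(\mathbf x)-g(\mathbf x)|\le C\rho_n,\qquad \mathbb E|\hat\Pi-\mathbb P(y>0)|\le(n^{-1/2}+\rho_n^2)\,e^{CL_n}.$$

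*proof:* Since $\omega(y-t)=0$ for $y\le0$, truncation does not affect the law of the pairs retained in Step 1. Their number is binomial with success probability at least $c$. They have bounded responses and a design density between positive constants. Their regression function $m(g(\mathbf x)-t)$ lies in a fixed Hölder ball.

Under these conditions a local polynomial estimator, clipped and set to zero when its design matrix is ill conditioned, has mean squared error $O(\rho_n^2)$ uniformly in the point of evaluation (Stone, 1980; Audibert and Tsybakov, 2007).

Put $t(\mathbf x)=2B+g(\mathbf x_0)-g(\mathbf x)$. Then $m(g(\mathbf x_0)-t)>m(g(\mathbf x)-2B)$ exactly when $t<t(\mathbf x)$. By (3.6) and Chebyshev's inequality, the comparison in Step 2 is wrong at $t$ with probability at most $\min\{1,C\rho_n^2/(t-t(\mathbf x))^2\}$. If $W$ is the set of wrong comparisons, then $|\hat t(\mathbf x)-t(\mathbf x)|\le|W|$ and $|W|^2\le4\int_W|t-t(\mathbf x)|\,dt$. Integration gives

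$$\mathbb E|\hat t(\mathbf x)-t(\mathbf x)|\le C\rho_n,\qquad \mathbb E|\hat t(\mathbf x)-t(\mathbf x)|^2\le C\rho_n^2\log n. \tag{3.7}$$

Condition on the first half, and let $\mathbb E_{\mathbf x}$ denote the population average over $\mathbf x$. In the population,

$$y+\hat t(\mathbf x)-4B=\theta+\epsilon+Z,\qquad \theta=\mathbb E_{\mathbf x}(g+\hat t)-4B,\qquad Z=(\hat t-t)(\mathbf x)-\mathbb E_{\mathbf x}(\hat t-t),$$

because $g+t$ is constant. The variable $Z$ is independent of $\epsilon$, and $|\theta|,|Z|\le6B$. Positivity of the left side implies $y>0$. The values kept in Step 3 therefore follow exactly the model of section 2, and there are at least $cn$ of them except with probability $e^{-cn}$.

Theorem 2 and (3.7) bound the mean errors of $\hat\theta$ and $\hat\pi$ by $(n^{-1/2}+\rho_n^2)e^{CL_n}$, which is $o(\rho_n)$. The first claim follows from

$$\hat g(\mathbf x)-g(\mathbf x)=\hat\theta-\theta+\mathbb E_{\mathbf x}(\hat t-t)-(\hat t-t)(\mathbf x).$$

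The fraction kept estimates $\pi/\mathbb P(y>0)\ge c$ with mean error $O(n^{-1/2})$, which gives the second claim. □

The rate $\rho_n$ is optimal even for known normal errors. Indeed, conditioning on an event of probability at least $c$ multiplies Hellinger distances by at most a constant, so the usual two-point lower bound for untruncated regression carries over.

## 4 Lower Bounds

We now show that neither rate in theorem 2 can be improved, apart from the constants in the exponents.

**Theorem 4** *Let $Z=0$, and take the worst case over **A1–A2** and $|\theta|\le B$.*

*(i) For every $p$, including $p=q=\infty$, any estimator of $\theta$ or of $\pi$ has mean absolute error at least $n^{-1/2}e^{cL_n}$.*

*(ii) For $p\le2$, any estimator of $\theta$ has mean absolute error at least $\exp\{-C(\log n)^{p/2}\}$.*

*proof:* Rescale so that $v=1$, and let $\phi$ be the standard normal density. By Le Cam's two-point method, it suffices to find two admissible laws with well separated targets whose truncated versions are within Hellinger distance $1/(4\sqrt n)$.

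(i) We match moments against Hermite polynomials, as is standard for normal mixtures (see Wu and Yang, 2020). Let $k=\lfloor L_n/4\rfloor$, $N=\lceil3L_n\rceil$ and

$$T(y)=(1-y/\sqrt k)^k.$$

Since $\int y^{2k}\phi=(2k-1)!!\le k^k$, we have $\int_0^\infty T^2\phi\le2$ and $\int T^2\phi\le2\cdot4^k$. On the negative axis $T$ is positive, and on $[-\sqrt k/2-1,-\sqrt k/2]$ we have $T\phi\ge(3/2)^ke^{-k/8-O(\sqrt k)}$. Consequently, for large $k$,

$$\int T\phi\ge e^{k/4},\qquad \Big|\int yT\phi\Big|\ge e^{k/4}. \tag{4.1}$$

Let $a=c_1n^{-1/2}$. Let $\xi$ be the polynomial of degree at most $N$ on $[-b,0]$, extended by zero, with moments

$$\int s^j\xi(s)\,ds=a\int T\,\mathrm{He}_j\,\phi,\qquad 0\le j\le N.$$

These moments vanish for $j>k$, and are at most $ak^k$ in absolute value by Cauchy–Schwarz. Expansion in Legendre polynomials gives $\sup|\xi|\le C^Nak^k\le n^{-1/4+o(1)}$.

Since $\phi(y-s)/\phi(y)=\sum_js^j\mathrm{He}_j(y)/j!$, the function $(\phi*\xi)/\phi$ differs from $aT$ by a remainder of squared $L^2(\phi)$ norm at most $C\sum_{j>N}b^{2j}/j!\le n^{-2}$. Hence

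$$\int_0^\infty(\phi*\xi)^2/\phi\le Ca^2. \tag{4.2}$$

Let $Y_0$ and $Y_1$ each be a standard normal variable plus an independent compound Poisson variable, with jump intensities $c_0$ and $c_0+\xi(s)$ on $[-b,0]$. For small fixed $c_0$ both are admissible. Their densities satisfy $f_0\ge c\phi$ and

$$e^{\int\xi}f_1=f_0*\sum_{j\ge0}\frac{\xi^{*j}}{j!}=f_0+(\phi*\xi)*\nu,$$

where $\nu$ is a signed measure on $(-\infty,0]$ of total variation at most $C$. Translating a function to the left does not increase the integral in (4.2), because $\phi$ decreases on $(0,\infty)$. Therefore

$$\int_0^\infty\big(e^{\int\xi}f_1-f_0\big)^2/f_0\le Ca^2.$$

After normalization, the two truncated laws are within Hellinger distance $Ca$, which is small enough if $c_1$ is small. By (4.1) the means differ by $|\int s\xi|\ge ae^{k/4}$. Also $e^{\int\xi}\,\mathbb P(Y_1>0)=\mathbb P(Y_0>0)+O(a)$, with $ae^{k/4}\le\int\xi=o(1)$. The two values of $\pi$ thus differ by at least $cae^{k/4}$.

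(ii) Let $S=2\sqrt{\log n}$ and $\lambda=(V-1)S^{-2}e^{-(S/b)^p}$. Let $Y_0$ be standard normal, and let $Y_1$ be $Y_0$ minus $S$ times an independent Poisson($\lambda$) variable. Both are admissible. On $(0,\infty)$ the law of $Y_1$ is $e^{-\lambda}\phi$ plus a measure of mass at most $e^{-S^2/2}=n^{-2}$. The truncated laws are thus within $O(n^{-2})$ in total variation, while the means differ by $\lambda S$. □

## 5 Conclusion and Extensions

For infinitely divisible errors satisfying A2 with $p>2$, the level and the missing share can be recovered at nearly the parametric rate. A Hölder regression function can then be recovered at the same rate as if the errors were known and nothing had been truncated. When $p<2$, rare downward jumps of size $\sqrt{\log n}$ rule out every polynomial rate.

Some restriction on upward jumps is necessary. If $X$ is standard exponential, then $X-a$ is infinitely divisible, with $K(ds)=se^{-s}ds$ on $(0,\infty)$, and has the same truncated law for every $a\ge0$. We have not determined the rate for upward tail exponents $1<q\le2$, and A2 excludes logistic and Student errors. Our upper and lower bounds do not have matching constants in their exponents, and we make no claim about performance in small samples.

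## Appendix

The proof of theorem 1 uses a Wronskian and a bound on logarithmic derivatives, in the manner of Nevanlinna theory (Hayman, 1964). We need two lemmas of classical type.

**Lemma 1** *If $P$ is a polynomial of degree at most $k$ and $r_0>0$, then for some $r\in[r_0/2,r_0]$,*

$$\min_{|z|=r}|P(z)|\ge e^{-4k}\max_{|z|=r_0}|P(z)|.$$

*proof:* For $P\not\equiv0$ with zeros $z_j$, the ratio of the minimum to the maximum is at least $\prod_j|r-|z_j||/(r_0+|z_j|)$. A factor with $|z_j|\ge2r_0$ is at least $1/3$. The logarithm of any other factor has average at least $-\log(12e)>-4$ over $r\in[r_0/2,r_0]$. □

**Lemma 2** *Let $h$ be analytic and bounded by 1 on $\operatorname{Re}z>0$, and real on the positive axis. Suppose $|h(r)|\ge e^{-\kappa}$ for some $r>0$. For an absolute constant $C$ and every $x\ge r$,*

$$|h'(u)/h(u)|\le C\kappa/r,\qquad |h(u)|\ge e^{-C\kappa x/r}$$

*for all $u\in[x,2x]$ outside a set of measure at most $x/4$.*

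*proof:* Factoring out the Blaschke product (Garnett, 1981) gives $-\log|h|=g_0+\sum_jg_j$. Here $g_0$ is non-negative and harmonic, and $g_j(z)=\log|(z+\bar z_j)/(z-z_j)|$ for the zeros $z_j$. For real $u>0$,

$$\frac{2u\operatorname{Re}z_j}{|u+z_j|^2}\le g_j(u)\le\frac{2u\operatorname{Re}z_j}{|u-z_j|^2},\qquad |g_j'(u)|\le\frac{2\operatorname{Re}z_j}{|u+z_j|\,|u-z_j|}.$$

In particular $\sum_j\operatorname{Re}z_j/|r+z_j|^2\le\kappa/(2r)$. Harnack's inequality gives $|g_0'(u)|\le g_0(u)/u\le\kappa/r$ for $u\ge r$.

A zero farther than $x/2$ from $[x,2x]$ satisfies $|r+z_j|\le|u+z_j|\le9|u-z_j|$ on that interval. Such zeros contribute at most $C\kappa x/r$ to $-\log|h(u)|$, and at most $C\kappa/r$ to its derivative.

Each remaining zero has $\operatorname{Re}z_j/|r+z_j|^2\ge1/(25x)$, so their number is $N\le13\kappa x/r$. Each has $\int_x^{2x}g_j\le Cx$. By Markov's inequality their sum is at most $CN$ outside a set of measure $x/8$.

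Up to an error of $N/x$, the derivative of this sum is $-\sum\operatorname{Re}(u-z_j)^{-1}$. This is a constant multiple of the Hilbert transform of a sum of $N$ Cauchy laws or point masses. Kolmogorov's weak-type inequality says that the Hilbert transform of a measure of mass $N$ exceeds $t$ in modulus on a set of measure at most $CN/t$. The derivative is therefore at most $CN/x$ outside another set of measure $x/8$. Finally, $h'/h=(\log|h|)'$ on the real axis. □

### A.1 Proof of Theorem 1

*proof:* Put

$$\delta=\int_R^\infty t\,|\mathbb Ew(t-Y)|\,dt,\qquad \eta=(e/S)^k\int|t|^k|w(t)|\,dt,$$

and assume both are finite. All functions below are considered on $\operatorname{Re}z\ge0$.

*The scale.* Let $\psi(z)$ be $\theta z$ plus the integral in (2.1). Let $\psi_+$ be the part of that integral over $[0,R]$, and let $M=e^\psi$. The power series of $\psi_+$ has non-negative coefficients, and its first term is $K([0,R])z^2/2$. Define $x_*>0$ by $\psi_+(x_*)=k$, and set

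$$r_0=\min(x_*,\,k/S).$$

Since $\psi_+(x)\le Vx^2e^{Rx}/2$, we have $x_*\ge c/R$. Thus

$$r_0\le\sqrt k\le S,\qquad Rr_0\le k,\qquad 1\le k/r_0\le CS^3.$$

The downward jumps contribute at most $V|z|^2/2$ to $|\psi|$. It follows that

$$|\psi(z)|\le Ck\quad\text{for }|z|\le r_0. \tag{A.1}$$

Throughout the half-plane, $|\psi'(z)|\le B+V|z|e^{R\operatorname{Re}z}$.

*Polynomial approximation.* Let $D(z)=\int e^{zt}w(t)\,dt$. Let $P$ be its Taylor polynomial of degree $k-1$ at zero, and put $\lambda=\max_{|z|=r_0}|P(z)|$. Then $|\int w|\le\lambda$. Taylor's formula and $r_0^k/k!\le(e/S)^k$ give

$$|D(z)-P(z)|\le\eta\,(|z|/r_0)^ke^{R\operatorname{Re}z}. \tag{A.2}$$

Likewise $|D'-P'|\le(k/r_0)\eta(|z|/r_0)^{k-1}$ on the imaginary axis. The maximum principle and Bernstein's inequality for $P$ then give, on that axis,

$$|D|\le(\lambda+\eta)|1+z/r_0|^k,\qquad |D'|\le(k/r_0)(\lambda+\eta)|1+z/r_0|^k. \tag{A.3}$$

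We shall prove that, for a large constant $H=H(B,v,V)$,

$$\lambda\le2e^{5k}\eta+e^{HS^2}\delta, \tag{A.4}$$

which implies (2.4). Suppose that (A.4) fails. None of the constants below depends on $H$.

*A differential equation for the hidden part.* Let $Q$ and $Q_+$ be the integrals of $e^{zt}\,\mathbb Ew(t-Y)$ over $t\le R$ and $t>R$. On the imaginary axis,

$$Q+Q_+=DM,\qquad |Q_+|\le\delta,\qquad |Q_+'|\le\delta.$$

Put

$$G(z)=3\lambda(1+z/r_0)^ke^{Rz},\qquad a=D/G,\qquad \ell=Q/G.$$

The functions $a$ and $\ell$ are bounded and analytic in the half-plane, and continuous up to its boundary. By (A.3) they are at most 1 in modulus on the boundary. By the Phragmén–Lindelöf principle, $|a|,|\ell|\le1$ throughout.

Consider

$$E=DQ'-D'Q-\psi'DQ.$$

The same expression with $DM$ in place of $Q$ is identically zero. On the imaginary axis we may therefore replace $Q$ by $-Q_+$, and (A.3) gives $|E|\le CS^3\delta\,|1+z|\,|G|$ there.

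From the definition of $E$, the function $E/\{(1+z)Ge^{2Rz}\}$ is bounded in the half-plane, since $D$, $Q$ and $K$ involve only points to the left of $R$. Apply Phragmén–Lindelöf again, and use $|G|\ge\lambda e^{R\operatorname{Re}z}$. This yields

$$|a\ell'-a'\ell-\psi'a\ell|=\frac{|E|}{|G|^2}\le CS^3\,\frac\delta\lambda\,|1+z|\,e^{R\operatorname{Re}z}. \tag{A.5}$$

*From the imaginary axis to the real axis.* Take $r$ from lemma 1, and consider the quarter circle from $ir$ to $r$. By (A.2) and the failure of (A.4), $|D|\ge\lambda e^{-4k}/2$ on this arc. Hence $|a|\ge e^{-Ck}$ there, and $|M|^{\pm1}\le e^{Ck}$ by (A.1).

At $ir$, the function $\ell/(aM)=1-Q_+/(DM)$ is within $(\delta/\lambda)e^{Ck}$ of 1. Along the arc, its derivative

$$\frac{a\ell'-a'\ell-\psi'a\ell}{a^2M}$$

has modulus at most $(\delta/\lambda)e^{CS^2}$, by (A.5). For $H$ large, $\ell/(aM)$ is thus within $1/2$ of 1 at $r$. We conclude that

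$$|a(r)|\ge e^{-C_1k},\qquad |\ell(r)|\ge e^{-C_1k}.$$

*The contradiction.* Apply lemma 2 to $a$ and to $\ell$. For any $x\ge r_0$, some $u\in[x,2x]$ lies outside both exceptional sets. Dividing (A.5) by $|a\ell|$ at that point gives

$$\psi'(u)\le\frac{C_2k}{r_0}+CS^3\,\frac\delta\lambda\,(1+2x)\exp\Big\{2Rx+\frac{C_2kx}{r_0}\Big\}. \tag{A.6}$$

Let $J=C_2+B+v+1$. There are two cases.

- If $r_0=x_*$, take $x=Jr_0$. Convexity of $\psi_+'$ and of $\psi_+$ gives $\psi_+'(x)\ge J\psi_+'(r_0)\ge Jk/r_0$.
- If $r_0=k/S$, take $x=JS/v$. Then $\psi_+'(x)\ge vx=Jk/r_0$.

In both cases $r_0\le x\le CS$ and $kx/r_0\le CS^2$. Downward jumps contribute non-negatively to $\psi'(u)$, so

$$\psi'(u)\ge\psi_+'(x)-B\ge C_2k/r_0+1.$$

Now (A.6) gives $1\le(\delta/\lambda)e^{C_3S^2}$. For $H>C_3$ this contradicts the failure of (A.4). □

### A.2 The Bound for $\hat\pi$ in Theorem 2

*proof:* Keep the initial reduction and the choices $k=\lceil C'L_n\rceil$, $S=\sqrt k$ from the proof of theorem 2(i). Put

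$$\gamma=\pi/\hat\pi\in[\alpha,1/\alpha],\qquad \nu=\mu-\gamma\tilde\mu,\qquad \Delta=2\delta_n+1/n.$$

The definition of $\hat\pi$ gives $\|\nu\|\le\Delta$. Since $|\hat\pi-\pi|\le|1-\gamma|$, by (3.1) it suffices to show that $|1-\gamma|\le e^{Ck}\Delta$.

Write $A$ and $\tilde A$ for the operators of $\mu$ and $\tilde\mu$, and let $w(u)=(Af-\tilde Af)(-u)$. By (2.3),

$$(w*\mu)(t)=\nu U_t(\cdot\,;\tilde\theta,\tilde K),\qquad \gamma\,(w*\tilde\mu)(t)=\nu U_t(\cdot\,;\theta,K).$$

By (3.3), both have $t$-weighted $L^1$ norm at most $CR\Delta$ on $(R,\infty)$. The moments of $w$ are bounded as before, so (A.3) and (A.4) give $|D|\le e^{Ck}\Delta|1+z/r_0|^k$ on the imaginary axis.

Let $\tilde Q(z)=\int_{-\infty}^Re^{zt}(w*\tilde\mu)(t)\,dt$. On that axis $|\tilde Q|\le|D|+CR\Delta$. Phragmén–Lindelöf gives

$$|\tilde Q(x)|\le e^{Ck}\Delta\,(1+x/r_0)^ke^{Rx},\qquad x\ge0. \tag{A.7}$$

For $x\ge0$, let $f^*(x)=\int e^{-xu}f(u)\,du\in[e^{-x},1]$, and define

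$$\chi_x(y)=\frac1{f^*(x)}\int_{-\infty}^Re^{xt}f(y-t)\,dt,\qquad N(x)=\nu\chi_x.$$

The function $\chi_x$ equals $e^{xy}$ for $y\le R$ and vanishes for $y\ge R+1$. Applying (2.3) under both laws gives, for $x>0$,

$$N'(x)-\psi'(x)N(x)=\nu h_x+\gamma\tilde Q(x)/f^*(x),$$

where

$$h_x=\partial_x\chi_x-y\chi_x+A\chi_x-\psi'(x)\chi_x.$$

Because $Ae^{xy}=\psi'(x)e^{xy}$ and no jump exceeds $R$, the function $h_x$ vanishes for $y\le0$. Also $\sup|h_x''|\le Ce^{CRx}$, so (3.2) gives $|\nu h_x|\le C\Delta e^{CRx}$.

Since $|N(x)|\le Ce^{(R+1)x}$ and $\psi$ grows at least quadratically, $Ne^{-\psi}\to0$ at infinity. Integrating its derivative and using (A.7),

$$|N(0)|\le e^{Ck}\Delta\int_0^\infty(1+x/r_0)^ke^{CRx-\psi_+(x)}\,dx.$$

With $S=\sqrt k$ we have $\psi_+(r_0)\ge ck$, and hence $\psi_+(x)\ge ck(x/r_0)^2$ for $x\ge r_0$. Together with $Rr_0\le k$, this bounds the integral by $e^{Ck}$.

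Finally $N(0)=1-\gamma-\nu(1-\chi_0)$, and the last term is $O(\Delta)$ by (3.2). □
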